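# Sharp Selection Thresholds and Error Constants for Effects-Nested Heterogeneity Analysis under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Effects-nested heterogeneity analysis fits a coarse and a fine mixture of regressions to the same data. Of $p$ variables, $s_1$ matter at both levels and $s_2$ matter only at the fine level. We study this problem for Gaussian covariates with an unknown, well-conditioned covariance and a fixed number of separated subgroups with bounded coefficient norms. The coarse model is taken to be a unique, regular Kullback–Leibler projection of the fine one. We show that its coefficient matrix is a linear image of the fine coefficient matrix, and we build an estimator on this identity. Suppose that $s=s_1+s_2$ has a known bound of order $o(n/\log p)$ and that the fine effects exceed a large multiple of $\sqrt{\log p/n}$. Both sets of variables are then recovered once the standardized coarse effects exceed $(\sqrt{2\log s_1}+\sqrt{2\log s_2})/\sqrt n$ by a small margin, a threshold that does not involve $p$. The overall and level-specific errors are of order $\sqrt{s/n}$ and $\sqrt{s_2/n}$. For independent standardized covariates, linearly independent subgroup coefficients and diverging $s_1,s_2$, we prove that the threshold and the error constants for the coarse and level-specific effects cannot be improved.

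*Key words and phrases:* Finite mixture regression, Kullback–Leibler projection, Minimax optimality, Nested effects, Variable selection.

## 1. Introduction

A heterogeneous population can often be described at several resolutions, with a few broad groups at an upper level and more subgroups at a lower level. When groups are defined by regression models, the usual tool is finite mixture regression (FMR). Ren et al. (2022) developed a two-level analysis with nested samples. Wang, Zhang and Ma (in press), hereafter WZM, nest the effects instead. A set $\mathcal S_1$ of $s_1$ variables acts at both levels, and a set $\mathcal S_2$ of $s_2$ variables acts only at the lower one.

Theorem 1 of WZM concerns a local maximizer of a penalized sum of two log-likelihoods. With $K$ subgroups and $s=s_1+s_2$, its overall error is $O(\sqrt{K^3s\log p/n})$, and its error on the level-specific effects is $O(\sqrt{K^3s_2\log p/n})$. It recovers both sets when the signals on $\mathcal S_1$ exceed the first rate and those on $\mathcal S_2$ exceed the second. To our knowledge, this is the best guarantee available for the effects-nested problem.

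The single-level theory is more developed. Khalili and Chen (2007) and Städler et al. (2010) studied penalized likelihood. Wang, Zhang and Mai (2023) obtained the rate $\log n\sqrt{s\log p/n}$ for a well-initialized penalized EM algorithm with two components and Gaussian covariates. Kwon and Caramanis (2020) and Cao et al. (2026) treat many components, Arpino and Venkataramanan (2023) treat computational limits, and Khalili et al. (2026) treat overspecified mixtures. These guarantees concern the mixture that generates the data. An upper level deliberately has too few components, and they do not say how well it can be estimated or how much the levels can help each other.

We answer these questions for Gaussian covariates, a fixed number of separated subgroups with bounded coefficient norms, and a regular upper-level target. The two coefficient matrices turn out to satisfy $\beta^u=C\beta$, where $C$ has a fixed size and can be estimated at rate $n^{-1/2}$. For sparsity $o(n/\log p)$, this leads to the following comparison, stated for $s\to\infty$.

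| Order of | WZM, fixed $K$ | This study |
|---|---|---|
| Overall error | $\sqrt{s\log p/n}$ | $\sqrt{s/n}$ |
| Level-specific error | $\sqrt{s_2\log p/n}$ | $\sqrt{s_2/n}$ |
| Lower-level signal needed on $\mathcal S_1$ | $\sqrt{s\log p/n}$ | $\sqrt{\log p/n}$ |
| Lower-level signal needed on $\mathcal S_2$ | $\sqrt{s_2\log p/n}$ | $\sqrt{\log p/n}$ |
| Upper-level signal needed | $\sqrt{s\log p/n}$ | $\sqrt{\log s/n}$ |

Our main contribution concerns the three quantities specific to a multi-level analysis: the upper-level selection threshold, the upper-level error and the level-specific error. We find their leading constants. We also prove matching lower bounds when the covariance is the identity, the subgroup coefficients are linearly independent and $s_1,s_2\to\infty$.

Our estimator differs from that of WZM, and neither set of assumptions contains the other. They use bounded covariates, bound the coefficients entrywise, and allow $K$ to grow.

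## 2. Model

### 2.1 Data and the Lower Level

We observe $n$ independent copies of $(y,x)$, where
$$
y=x^\top\beta_L+\sigma_L\epsilon,\qquad x\sim N(0,\Sigma),\qquad \epsilon\sim N(0,1),\qquad \Pr(L=k)=\pi_k. \tag{2.1}
$$
Here $x\in\mathbb R^p$, $\epsilon$ and the hidden label $L\in\{1,\dots,K\}$ are independent. The $K\times p$ matrix $\beta$ has rows $\beta_k^\top$ and columns $\beta_{\cdot j}$, and $\mathcal S=\{j:\beta_{\cdot j}\ne0\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Sigma_T$ for a principal submatrix. We call
$$
\vartheta=(\pi,\sigma,\Gamma),\qquad \Gamma=\beta\Sigma\beta^\top,
$$
the *geometry* of the model. It determines the law of $(y,\beta x,L)$.

For a working mixture $\omega=(\pi',\sigma',\beta')$ with any number of components, define
$$
\ell_\omega(y,\eta)=\log\sum_g\frac{\pi'_g}{\sigma'_g}\,\phi\Big(\frac{y-\eta_g}{\sigma'_g}\Big),\qquad \psi_\omega=\nabla_\eta\ell_\omega(y,\beta'x),
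$$
where $\phi$ is the standard normal density. Let $B_\omega=-E\nabla^2_\eta\ell_\omega(y,\beta'x)$, and let $D_\omega$ have $k$-th column $\pi_kE(\partial_y\psi_\omega\mid L=k)$. At the true parameter we write $\ell$ and $\psi$, and we set $\mathcal I=E\psi\psi^\top$. Then
$$
E(\psi_\omega x^\top)=(D_\omega\beta-B_\omega\beta')\Sigma,\qquad D_\omega=E(\psi_\omega\psi^\top). \tag{2.2}
$$
The first identity is Gaussian integration by parts in $x$ given $(L,\epsilon)$ (Stein, 1981). The second is integration by parts in $y$ given $x$. At the true parameter, $D_\omega=B_\omega=\mathcal I$.

### 2.2 The Upper Level and Its Nested Effects

Fix $K_u<K$ and a large constant $M$. The upper-level parameter $\omega^u=(\pi^u,\sigma^u,\beta^u)$ maximizes $Q(\omega)=E\ell_\omega(y,\beta'x)$ over the $K_u$-component mixtures with
$$
\pi'_g\ge 1/M,\qquad \sigma'_g\ge1/M,\qquad \sigma_g'^2+\beta_g'^\top\Sigma\beta'_g\le M. \tag{2.3}
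$$
Set $\mathcal S_1=\{j:\beta^u_{\cdot j}\neq0\}$ and $\mathcal S_2=\mathcal S\setminus\mathcal S_1$. The leading effects $\alpha$ and the level-specific effects $\gamma$ are the restrictions of $\beta$ to $\mathcal S_1$ and $\mathcal S_2$. Let $\Omega=(\omega^u,\pi,\sigma,\alpha,\gamma)$.

WZM prescribe the upper-level support and motivate it by effects that cancel when subgroups are merged. We take that cancellation as the definition, so that $\mathcal S_1$ is determined by the distribution of the data whenever the maximizer is unique.

Our conditions are stated in Section S1.1 of the Supplementary Materials. Condition 1 asks for a well-conditioned $\Sigma$, a fixed number of separated subgroups with bounded parameters, and $\vartheta\to\vartheta_0$. Condition 2 asks that the upper-level maximizer at $\vartheta_0$ be unique, interior and nondegenerate, with the matrix $C$ below of full row rank.

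**Proposition 1.** *Under (2.1) with $\Sigma$ nonsingular, every maximizer satisfies $\beta^u=C\beta$ for some $K_u\times K$ matrix $C$. In particular, $\mathcal S_1\subseteq\mathcal S$. Under Conditions 1 and 2, for $\vartheta$ near $\vartheta_0$, the maximizer is unique up to labels, one can take $C=B_{\omega^u}^{-1}D_{\omega^u}$, and $(C,\pi^u,\sigma^u)$ is a Lipschitz function of $\vartheta$ alone.*

This is a mixture counterpart of the results of Brillinger (1982) and Li and Duan (1989) on regression with a misspecified link. It shows that a relevant variable is level-specific exactly when its column lies in $\ker C$. We will use the matrices
$$
V_u=C\mathcal I^{-1}C^\top,\qquad H=\mathcal I^{-1}C^\top V_u^{-1},\qquad P=I-HC,\qquad V_\gamma=P\mathcal I^{-1}P^\top. \tag{2.4}
$$
Here $P$ is the $\mathcal I$-orthogonal projection onto $\ker C$, and $V_\gamma=\mathcal I^{-1}-HV_uH^\top$.

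### 2.3 Estimation and Selection

Choose $\varepsilon\in(0,1/2)$, a sparsity bound $\bar s$, a constant $A_0$ and a sequence $\kappa_n\to\infty$. Set aside three auxiliary batches of $\lfloor\varepsilon n/3\rfloor$ observations each. The remaining $N\ge(1-\varepsilon)n$ observations form the main batch.

**Step 1 (pilot).** On the first auxiliary batch, compute the $K$-component maximum likelihood estimate $\tilde\omega=(\tilde\pi,\tilde\sigma,\tilde\beta)$. The constraints are $\tilde\pi_k\ge1/M$, $\tilde\sigma_k\in[1/M,M]$, $\|\tilde\beta\|\le M$, and at most $\bar s$ nonzero columns.

**Step 2 (working response).** Given $\tilde\omega$, the vector $w=(y,\tilde\beta x)$ has law $\sum_k\pi_kN(0,\Lambda_k)$ for certain matrices $\Lambda_k$. On the second auxiliary batch, estimate $(\pi,\Lambda)$ by minimizing the $L^2\{\|t\|\le1\}$ distance between the sample mean of $\cos(t^\top w)$ and $\sum_k\pi_k\exp(-t^\top\Lambda_kt/2)$. The minimum is over the simplex and $0\preceq\Lambda_k\preceq3M^3I$. Evaluate $D_{\tilde\omega}$ and $B_{\tilde\omega}$ under the fitted law to obtain $\hat D$ and $\hat B$. Define
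$$
r=\hat D^{-1}(\psi_{\tilde\omega}+\hat B\tilde\beta x)\in\mathbb R^K .
$$

**Step 3 (relevant variables).** On the main batch, let $b^T$ be the least squares coefficient matrix of $r$ on $x_T$, padded with zero columns, and let $\mathrm{RSS}(T)$ be its residual sum of squares. Let $\hat{\mathcal S}$ minimize $\mathrm{RSS}(T)+A_0|T|\log p$ over $|T|\le\bar s$. Put $b=b^{\hat{\mathcal S}}$.

**Step 4 (geometry).** On the third auxiliary batch, let $\hat\Gamma$ be the positive semidefinite matrix nearest to the sample mean of $r(bx)^\top$. Put $\hat\sigma_k^2=(\hat\Lambda_k)_{11}-\hat\Gamma_{kk}$. Evaluate $C,\pi^u,\sigma^u$ and the matrices in (2.4) at $\hat\vartheta=(\hat\pi,\hat\sigma,\hat\Gamma)$, and mark the results with hats.

**Step 5 (allocation to levels).** Let $\hat\Theta$ be the inverse of the main-batch second moment matrix of $x_{\hat{\mathcal S}}$. For $j\in\hat{\mathcal S}$ and integers $m\ge1$, put
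$$
T_j=(N/\hat\Theta_{jj})^{1/2}\,\|\hat V_u^{-1/2}\hat Cb_{\cdot j}\|,\qquad t(m)=(1+\varepsilon)\sqrt{2\log m}+\kappa_n .
$$
Let $\hat m$ be the smallest $m$ with $\#\{j:T_j\le t(m)\}\le m$. Set $\hat{\mathcal S}_2=\{j:T_j\le t(\hat m)\}$, $\hat{\mathcal S}_1=\hat{\mathcal S}\setminus\hat{\mathcal S}_2$, and
$$
\hat\beta^u=\hat Cb^{\hat{\mathcal S}_1},\qquad \hat\beta=\hat Pb+\hat H\hat\beta^u .
$$
The estimates $\hat\alpha$ and $\hat\gamma$ are the restrictions of $\hat\beta$ to $\hat{\mathcal S}_1$ and $\hat{\mathcal S}_2$. If a step is undefined, the output is arbitrary.

**Rationale.** Step 2 modifies one-step estimation (Bickel et al., 1993). Since (2.2) is exact, keeping $\hat D$ and $\hat B$ distinct removes the Taylor remainder that the pilot would otherwise leave. Step 4 projects a fitted larger model onto a smaller one, as in Goutis and Robert (1998). Step 5 uses a step-up rule in the spirit of Hochberg (1988) to adapt to the unknown $s_2$.

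## 3. Statistical Properties

Let $\Theta=\Sigma_{\mathcal S}^{-1}$ and
$$
a^*=\sqrt{2\log s_1}+\sqrt{2\log (s_2\vee1)} .
$$
Condition 3 asks that $p\to\infty$, $s\le\bar s\le p$ and $\bar s\log p=o(n)$.

**Theorem 1.** *Suppose that the Gaussian model (2.1) and Conditions 1–3 hold. Take $A_0$, and then $A$, to be sufficiently large constants. Assume that*
$$
\min_{j\in\mathcal S}\|\beta_{\cdot j}\|\ge A\sqrt{\frac{\log p}{n}},\qquad
\min_{j\in\mathcal S_1}\sqrt{\frac N{\Theta_{jj}}}\,\|V_u^{-1/2}\beta^u_{\cdot j}\|\ge(1+2\varepsilon)a^*+2\kappa_n. \tag{3.1}
$$
*Then, up to relabeling at each level:*

1. *(Estimation): $\|\hat\Omega-\Omega\|=O_P(\sqrt{s/n})$, and*
$$
\sqrt N\|\hat\beta^u-\beta^u\|=\{1+o_P(1)\}\big\{\operatorname{tr}V_u\cdot\operatorname{tr}\Sigma_{\mathcal S_1}^{-1}\big\}^{1/2}+O_P(1);
$$

2. *(Level-specific effects):*
$$
\sqrt N\|\hat\gamma-\gamma\|=\{1+o_P(1)\}\Big\{\operatorname{tr}V_\gamma\sum_{j\in\mathcal S_2}\Theta_{jj}\Big\}^{1/2}+O_P(1);
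$$

3. *(Selection): $\Pr(\hat{\mathcal S}_1=\mathcal S_1,\ \hat{\mathcal S}_2=\mathcal S_2)\to1$.*

All proofs are in the Supplementary Materials. The theorem holds along every admissible sequence of models, and it does not require $s^2=o(n)$. When $s\to\infty$, one may use $\kappa_n=(\log|\hat{\mathcal S}|)^{1/4}$, which is $o(a^*)$ on the event $\hat{\mathcal S}=\mathcal S$.

For the converse, let $\mathcal M(A,a)$ be the class of models with $\Sigma=I$, geometry $\vartheta_0$, $|\mathcal S_1|=s_1$ and $|\mathcal S_2|=s_2$ that satisfy
$$
\min_{j\in\mathcal S}\|\beta_{\cdot j}\|\ge A\sqrt{\log p/n},\qquad \min_{j\in\mathcal S_1}\sqrt n\,\|V_u^{-1/2}\beta^u_{\cdot j}\|\ge a.
$$
Below, suprema are over $\mathcal M(A,a)$. Infima are over all estimators, which may use $\vartheta_0$, $s_1$ and $s_2$.

**Theorem 2.** *Let $\vartheta_0$ have positive weights and variances and a nonsingular $\Gamma_0$, and let it satisfy Condition 2. Suppose that $s_1,s_2\to\infty$, $s\log p=o(n)$ and $a=O(\sqrt{\log p})$. Fix $A>0$ and $\delta\in(0,1)$.*

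1. *(Upper-level threshold): If $a=(1-\delta)a^*$, then $\inf\sup\Pr(\hat{\mathcal S}_1\ne\mathcal S_1)\to1$.*

2. *(Error constants): Both of the following stay bounded away from zero:*
$$
\inf\sup\Pr\{n\|\hat\beta^u-\beta^u\|^2>(1-\delta)s_1\operatorname{tr}V_u\},\qquad
\inf\sup\Pr\{n\|\hat\gamma-\gamma\|^2>(1-\delta)s_2\operatorname{tr}V_\gamma\}.
$$

3. *(Lower-level signal): If $s\le p/2$ and $A$ is small enough, then $\liminf\,\inf\sup\Pr(\hat{\mathcal S}\ne\mathcal S)\ge1/2$.*

Since $\varepsilon$ and $\delta$ are arbitrary, the two theorems determine the upper-level threshold and both error constants in this setting. The threshold has the form found by Butucea et al. (2018) in the Gaussian sequence model, with $s_2$ in place of the number of irrelevant variables.

We next compare these constants with those of a direct likelihood fit. Let
$$
V_{\rm sw}=B_{\omega^u}^{-1}E(\psi_{\omega^u}\psi_{\omega^u}^\top)B_{\omega^u}^{-1}.
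$$

**Proposition 2.** *Under Conditions 1 and 2, for $\vartheta$ near $\vartheta_0$, we have $V_u\preceq V_{\rm sw}$ and $\operatorname{tr}V_\gamma<\operatorname{tr}\mathcal I^{-1}$. If $\Gamma$ is nonsingular, then $V_{\rm sw}-V_u$ is positive definite.*

**Remarks:** When their penalty is flat at the selected coefficients, the local maximizer of WZM solves the upper-level likelihood equations on $\mathcal S_1$ and the lower-level ones on $\mathcal S$. Take $\Sigma=I$ and a fixed model. A direction of $x$ orthogonal to the rows of $\beta$ is independent of $(y,\beta x)$. By the classical theory (White, 1982), consistent roots of these equations therefore have limiting covariance $V_{\rm sw}$ for $\beta^u$ in each such direction in $\mathcal S_1$, and $\mathcal I^{-1}$ for $\gamma$ in each such direction in $\mathcal S_2$. Theorem 1 replaces these matrices by $V_u$ and $V_\gamma$, so each level benefits from the other.

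The gain can be arbitrarily large. For $K_u=1$ we have $C=\pi^\top$ and $V_{\rm sw}=E(y-\pi^\top\beta x)^2$. If $\beta$ is scaled up, with $M$ enlarged accordingly, then $V_{\rm sw}\to\infty$. Meanwhile $\mathcal I\to\operatorname{diag}(\pi_k/\sigma_k^2)$, so $V_u\to\sum_k\pi_k\sigma_k^2$.

## 4. Computation

Steps 2 and 4 involve optimization and integration in a dimension that depends only on $K$. Step 5 needs only sorting and least squares. Steps 1 and 3 search over subsets, so we do not claim a polynomial running time.

The proof uses Step 1 only through its parameter bounds and its consistency, with no rate. It uses the search in Step 3 only through $\Pr(\hat{\mathcal S}=\mathcal S)\to1$. Any faster procedures with these properties can be substituted.

## 5. Extension: More Than Two Levels

Suppose that a fixed number of upper levels is requested, each with fewer than $K$ groups. Steps 1–3 and the estimate $\hat\vartheta$ are shared, while each level has its own matrix $C$ and its own Step 5. Assume Conditions 1 and 3, and let every level satisfy Condition 2 and (3.1). Applying Theorem 1 to each level shows that all supports are recovered simultaneously and that every upper-level estimate obeys part 1. By Proposition 1, each support is contained in $\mathcal S$. We neither assume nor claim nesting between two upper levels.

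## 6. Discussion

Under Gaussian design, the nesting of upper-level effects in lower-level effects follows from the model. Under our regularity conditions, the lower level identifies the relevant variables, and a matrix of fixed size then allocates them to levels. This explains why the allocation threshold is free of $p$.

Gaussianity is essential to (2.2) and Proposition 1. We have not treated a growing $K$, growing coefficient norms, merging subgroups or approximate cancellation. Optimality of the constants for correlated covariates or singular $\Gamma$ is not established, and finite-sample performance has not been examined.

## Supplementary Materials

### S1.1 Conditions

**Condition 1.** The numbers $K$ and $K_u$ are fixed. The eigenvalues of $\Sigma$ and all $\sigma_k$ lie in $[1/M,M]$. Moreover, $\pi_k\ge1/M$, $\|\beta\|\le M$, and $\|\beta_k-\beta_l\|\ge1/M$ for $k\ne l$. The geometry converges to $\vartheta_0=(\pi_0,\sigma_0,\Gamma_0)$.

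The *canonical model* of a geometry $\vartheta$ has $K+1$ independent standard normal covariates and coefficient matrix $\beta_\vartheta=(\Gamma^{1/2},0)$. Write $Q_\vartheta$ for its upper-level criterion. Derivatives in the weights are taken within the simplex.

**Condition 2.** Up to labels, $Q_{\vartheta_0}$ has a unique maximizer under (2.3). This maximizer is interior and has a negative definite Hessian. At it, $B_\omega^{-1}D_\omega$ has rank $K_u$.

**Condition 3.** As $n\to\infty$, we have $p\to\infty$, $s\le\bar s\le p$ and $\bar s\log p/n\to0$.

Condition 2 does not involve $n$, $p$ or $s$. For $K_u=1$ and large $M$ it always holds, since the criterion is that of ordinary normal regression.

For $K_u\geq2$, start from a $K_u$-component model that is interior to (2.3) and has linearly independent coefficient vectors. Its criterion is correctly specified. By (F3) below, the maximizer is unique and the Fisher information is nonsingular. These properties and the rank of $\beta^u$ persist under small perturbations, by the continuity argument in Section S1.3. Condition 2 therefore holds whenever such groups are split into sufficiently close subgroups.

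### S1.2 Preliminaries

Constants $c$ do not depend on $n$, $p$ or $s$. Put $\lambda=\sqrt{\log p/n}$. We use four standard facts.

**(F1)** Let the weights and standard deviations be bounded away from zero and infinity. Every partial derivative of $\ell_\omega$ is then bounded by a polynomial in $|y|+\|\eta\|$. The function and its first derivatives in $(\pi',\sigma')$ are bounded by $c(1+y^2+\|\eta\|^2)$, and $\|\nabla_\eta\ell_\omega\|\le c(|y|+\|\eta\|)$. This follows by differentiating a log-sum-exp, whose posterior weights lie in $[0,1]$.

**(F2)** If $F$ has polynomially bounded second derivatives, its expectation under $N(0,\Lambda)$ is Lipschitz on bounded sets of positive semidefinite $\Lambda$. Indeed, its derivative along the segment from $\Lambda$ to $\Lambda'$ is $\tfrac12\operatorname{tr}\{(\Lambda'-\Lambda)E\nabla^2F\}$.

**(F3)** Distinct univariate normal densities, together with their first two derivatives, are linearly independent, as a comparison of tails shows. In particular, normal mixtures are identifiable (Teicher, 1963). The coordinates of $N(0,\Gamma_0)$ are almost surely distinct, so $\mathcal I$ is positive definite at $\vartheta_0$. By (F1) and (F2), $\mathcal I$ is Lipschitz in $\vartheta$.

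**(F4)** In each batch, all principal submatrices of order at most $2\bar s$ of the sample second moment matrix of $x$ are uniformly within $o_P(1)$ of those of $\Sigma$ in operator norm. This follows from Gaussian singular value bounds, a union bound and Condition 3.

### S1.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $\omega$ satisfying (2.3). Write $\beta'_g=\beta_g^\parallel+\beta_g^\perp$, with $\beta_g^\parallel$ in the row space of $\beta$ and $\beta\Sigma\beta_g^\perp=0$. Each $x^\top\beta_g^\perp$ is independent of $(y,\beta x)$.

Let $\bar\omega$ have the same weights, coefficients $\beta_g^\parallel$ and variances $\sigma_g'^2+\operatorname{var}(x^\top\beta_g^\perp)$. It also satisfies (2.3), and Gaussian convolution gives
$$
E\{e^{\ell_\omega(y,\beta'x)}\mid y,\beta x\}=e^{\ell_{\bar\omega}(y,\beta^\parallel x)} .
$$
By Jensen's inequality, $Q(\omega)\le Q(\bar\omega)$.

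Suppose that $\beta_g^\perp\ne0$. Along the line $x+t\Sigma\beta_g^\perp$, the vector $\beta x$ is constant. Each term of the working density is either constant or tends to zero, and the $g$-th term tends to zero. The density is thus not conditionally constant, and the inequality is strict. This proves the first claim.

For $\beta'=C\beta$, both $Q$ and (2.3) depend on the model only through $\vartheta$. Also, $C\beta=C'\beta$ exactly when $C\beta_\vartheta=C'\beta_\vartheta$. We may therefore work in the canonical model.

The set (2.3) is compact, and $Q_\vartheta$ and its first two derivatives in $\omega$ are jointly continuous in $(\omega,\vartheta)$. For $\vartheta$ near $\vartheta_0$, every maximizer lies, up to labels, in a small neighborhood on which $Q_\vartheta$ is strictly concave. It is hence unique, interior and continuous in $\vartheta$.

The last canonical covariate is independent of $y$ and the other covariates, so its Hessian block is $-B_{\omega^u}$. Thus $B_{\omega^u}$ is positive definite. The first-order condition and (2.2) give $\beta^u=C\beta_\vartheta$ with $C=B_{\omega^u}^{-1}D_{\omega^u}$, which is continuous in $\vartheta$.

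It remains to prove the Lipschitz property, including at singular $\Gamma_0$. Write $\nu=(\pi',\sigma')$ and define
$$
F(C,\nu;\vartheta)=(D_\omega-B_\omega C,\ \nabla_\nu Q_\vartheta)\quad\text{at }\omega=(\nu,C\beta_\vartheta).
$$
Our solution is a zero of $F$. By (F1) and (F2), $F$ is Lipschitz in $\vartheta$ and has a jointly continuous derivative in $(C,\nu)$.

Suppose this derivative annihilates $(\dot C,\dot\nu)$ at the solution for $\vartheta_0$. The gradient of $Q_\vartheta$ in $\beta'$ is $(D_\omega-B_\omega C)\beta_\vartheta$, so the Hessian annihilates $(\dot C\beta_{\vartheta_0},\dot\nu)$. Condition 2 forces $\dot C\beta_{\vartheta_0}=0$ and $\dot\nu=0$. Then $\omega$ does not move in this direction, so $B_\omega\dot C=0$ and $\dot C=0$.

The derivative is therefore invertible, and $F(\cdot;\vartheta)$ has a uniformly Lipschitz local inverse. The solutions at nearby $\vartheta$ and $\vartheta'$ differ by at most $c\|\vartheta-\vartheta'\|$. ∎

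*Proof of Proposition 2.* The matrix $\mathcal I^{-1}-V_\gamma=HV_uH^\top$ is positive semidefinite and nonzero. By (2.2), $V_{\rm sw}-V_u$ is the second moment matrix of $B_{\omega^u}^{-1}(\psi_{\omega^u}-D_{\omega^u}\mathcal I^{-1}\psi)$.

Let $\Gamma$ be nonsingular, so that $(y,\beta x)$ has full support. If $V_{\rm sw}-V_u$ were singular, there would be vectors $q\ne0$ and $d$ with
$$
q^\top\nabla_\eta\ell_{\omega^u}(y,C\eta)=d^\top\nabla_\eta\ell(y,\eta)\quad\text{for all }(y,\eta).
$$
Write $e^\ell=\sum_kf_k(y-\eta_k)$. Differentiating along a nonzero $v\in\ker C$ yields
$$
\Big(\sum_kf_k\Big)\Big(\sum_kv_kd_kf_k''\Big)=\Big(\sum_kv_kf_k'\Big)\Big(\sum_kd_kf'_k\Big).
$$
Send all residuals except the $k$-th to infinity. Since $f_kf_k''-f_k'^2=-f_k^2/\sigma_k^2$, we obtain $v_kd_k=0$ for each $k$. The right side is then an identically zero product of analytic functions, so $d=0$. As $C$ is onto, (F3) gives $q=0$, a contradiction. ∎

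### S1.4 Proof of Theorem 1

**Lemma 1.** *Under Conditions 1 and 3 and up to labels, $\hat\pi-\pi$ and $\hat\Lambda_k-\Lambda_k$ are $O_P(n^{-1/2})$. Let $e=r-\beta x$. With expectations conditional on the first two auxiliary batches,*
$$
\|E(ex^\top)\|=O_P(n^{-1/2}),\qquad E(ee^\top)=\mathcal I^{-1}+o_P(1),\qquad E\|e\|^4=O_P(1).
$$

*Proof.* We first show that the pilot is consistent. By (F1), the log-densities in Step 1 are uniformly sub-exponential. By (F1), (F4) and the Cauchy–Schwarz inequality, their sample and population means are $c$-Lipschitz on every support, with probability tending to one. For fixed $\delta>0$, the union of $\delta$-nets over all supports has log-cardinality $O(\bar s\log p)=o(n)$. Bernstein's inequality gives uniform convergence. Hence the Kullback–Leibler divergence from the truth to $\tilde\omega$ is $o_P(1)$.

This divergence is a continuous function of the weights, the variances and the joint $\Sigma$-Gram matrix of the rows of $\beta$ and $\tilde\beta$. These range over a compact set of fixed dimension. At a zero of the divergence, realize the Gram matrix in $\mathbb R^{2K}$ and choose $x$ at which distinct rows have distinct linear predictors. Then (F3) shows that the two mixtures agree up to labels. By compactness, $\tilde\omega$ is consistent.

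It follows that $\Lambda_k\to\Lambda_k^0$ in probability, where $\Lambda_k^0$ is the covariance of $(\eta_k+\sigma_{0k}\epsilon,\eta)$ with $\eta\sim N(0,\Gamma_0)$. These limits are distinct, because the columns of $\Gamma_0$ are distinct.

Consider the smooth map $(\pi,\Lambda)\mapsto\sum_k\pi_k\exp(-t^\top\Lambda_kt/2)$. Its value at $(\pi_0,\Lambda^0)$ determines that point up to labels, and its derivative there is injective. To see both facts, extend any identity to all $t$ by analyticity and restrict it to a generic ray, on which distinct matrices give distinct quadratic forms. Then use the linear independence of the functions $e^{-cu}$ and $ue^{-cu}$ over distinct values of $c$.

The empirical function in Step 2 has $L^2$ error $O_P(n^{-1/2})$. Compactness gives consistency of $(\hat\pi,\hat\Lambda)$, and the injective derivative gives the rate $n^{-1/2}$.

By (F2), $\hat D-D_{\tilde\omega}$ and $\hat B-B_{\tilde\omega}$ are $O_P(n^{-1/2})$, and both estimates equal $\mathcal I+o_P(1)$. Identity (2.2) gives
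$$
E(ex^\top)=\hat D^{-1}\{(D_{\tilde\omega}-\hat D)\beta+(\hat B-B_{\tilde\omega})\tilde\beta\}\Sigma,
$$
which has the stated order. Finally, $e=\hat D^{-1}\psi_{\tilde\omega}+(\hat D^{-1}\hat B\tilde\beta-\beta)x$. By (F1) and consistency, $E\|e-\mathcal I^{-1}\psi\|^4=o_P(1)$. ∎

**Lemma 2.** *Let $(z_i,e_i)$, $i\le N$, be independent copies of $(z,e)$, where $z\sim N(0,I_m)$, $m=o(N)$, and $e$ has fixed dimension. Assume that $E\|e\|^4=O(1)$, $\|E(ez^\top)\|=O(N^{-1/2})$ and $E(ee^\top)=V+o(1)$, where $V$ has a positive definite limit. Suppose that in some orthonormal basis $z=(\xi,\zeta)$, where $\xi$ has bounded dimension and $\zeta$ is independent of $(\xi,e)$. Then the least squares coefficient matrix $\Delta$ of $e$ on $z$ satisfies*
$$
\sqrt N\Delta=V^{1/2}G+R,
$$
*where $G$ has independent standard normal entries. For any deterministic $a_1,\dots,a_J$ with $\|\sum_ja_ja_j^\top\|_{\rm op}=O(1)$,*
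$$
\Big(\sum_j\|Ra_j\|^2\Big)^{1/2}=O_P(1)+o_P(\sqrt J),\qquad \max_j\|Ra_j\|=O_P(1)+o_P(\sqrt{\log 2J}). \tag{S.1}
$$

*Proof.* Let $\Xi$, $Z$ and $\mathbf E$ be the data matrices of $\xi$, $\zeta$ and $e$, and let $m'=\dim\zeta$. Write $\Pi_Z$ and $\Pi_\Xi$ for the projections off the columns of $Z$ and $\Xi$.

The $\xi$-block of $\Delta$ is $\mathbf E^\top\Pi_Z\Xi(\Xi^\top\Pi_Z\Xi)^{-1}$. The projection $\Pi_Z$ is uniformly distributed and independent of $(\Xi,\mathbf E)$. For fixed vectors $f$ and $g$, the beta law of $f^\top\Pi_Zf/\|f\|^2$ and polarization give
$$
E(f^\top\Pi_Zg)=(1-m'/N)f^\top g,\qquad \operatorname{var}(f^\top\Pi_Zg)\le c\|f\|^2\|g\|^2/N .
$$
Since $\mathbf E^\top\Xi=O_P(\sqrt N)$, we get $\mathbf E^\top\Pi_Z\Xi=O_P(\sqrt N)$ and $\Xi^\top\Pi_Z\Xi/N=I+o_P(1)$. The $\xi$-block of $\sqrt N\Delta$ is thus $O_P(1)$.

The $\zeta$-block of $\Delta$ is $\mathbf E^\top\Pi_\Xi ZW^{-1}$, where $W=Z^\top\Pi_\Xi Z$ satisfies $\|W/N-I\|_{\rm op}=o_P(1)$. Put $V_N=\mathbf E^\top\Pi_\Xi\mathbf E/N=V+o_P(1)$. We work on the event that $V_N$ is invertible, which depends only on $(\Xi,\mathbf E)$. Given $(\Xi,\mathbf E)$, the matrix $G_\zeta=(NV_N)^{-1/2}\mathbf E^\top\Pi_\Xi Z$ is standard Gaussian. The remainder
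$$
R_\zeta=V_N^{1/2}G_\zeta NW^{-1}-V^{1/2}G_\zeta
$$
has norm $o_P(\sqrt{m'})$.

Replacing $Z$ by $ZO$, with $O$ orthogonal, replaces $R_\zeta$ by $R_\zeta O$. Each row of $R_\zeta$ therefore has a direction $U$ that is uniform on the unit sphere of the $\zeta$-space. Such a direction satisfies
$$
\sum_j(U^\top a_j)^2=O_P(J/m'),\qquad \max_j|U^\top a_j|=O_P\big(\sqrt{\log(2J)/m'}\big).
$$
This gives the $o_P$ terms in (S.1). Complete $G_\zeta$ to $G$ with independent Gaussian columns for the $\xi$-block. These add only an $O_P(1)$ matrix to $R$. ∎

The residual $e$ of Lemma 1 depends on $x$ only through the $2K$ linear forms $(\beta x,\tilde\beta x)$. If $z$ is any standard Gaussian vector of linear forms in $x$, we may take $\xi$ to be its projection onto the span of its covariance vectors with these $2K$ forms. Lemma 2 thus applies conditionally on the first two auxiliary batches. Its hypotheses hold in probability, so its conclusions also hold unconditionally.

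*Selection of $\mathcal S$.* Let $b^\circ=b^{\mathcal S}$, and let $a_j$ be the $j$-th column of $\Sigma_{\mathcal S}^{-1/2}$, so that $\|a_j\|^2=\Theta_{jj}$. Lemma 2 with $z=\Sigma_{\mathcal S}^{-1/2}x_{\mathcal S}$ gives
$$
\sqrt N(b^\circ_{\cdot j}-\beta_{\cdot j})=\mathcal I^{-1/2}Ga_j+Ra_j,\qquad j\in\mathcal S. \tag{S.2}
$$
Let $X$ be the main-batch design, and let $\Pi$ project off its columns in $\mathcal S$. We claim that, for a constant $c_1$ and with probability tending to one,
$$
\max_{j\in\mathcal S}\|b^\circ_{\cdot j}-\beta_{\cdot j}\|\le c_1\lambda,\qquad \max_{j\notin\mathcal S}\|X_j^\top\Pi\mathbf E\|\le c_1N\lambda. \tag{S.3}
$$
The first bound follows from (S.1) and (S.2).

For the second, let $\chi$ be an orthonormal basis for the part of $\tilde\beta x$ that is uncorrelated with $x_{\mathcal S}$, and let $X_\chi$ be its data matrix. Its dimension is at most $K$. Each $x_j$ is a linear function of $x_{\mathcal S}$, plus a bounded linear combination of $\chi$, plus a Gaussian variable independent of $(x_{\mathcal S},\chi,e)$. The first part is removed by $\Pi$. By conditional Gaussian tail bounds, the last part contributes at most $c\sqrt{N\log p}$, uniformly in $j$.

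For the middle part, apply Lemma 2 to the regressors $(\Sigma_{\mathcal S}^{-1/2}x_{\mathcal S},\chi)$. The coefficient of $\chi$, namely $(X_\chi^\top\Pi X_\chi)^{-1}X_\chi^\top\Pi\mathbf E$, is $O_P(N^{-1/2})$. Hence $X_\chi^\top\Pi\mathbf E=O_P(\sqrt N)$, which proves (S.3).

For $|T|\le\bar s$, put $d_T=\|b^T-b^\circ\|$. Expanding the square and using (F4) and (S.3), we obtain
$$
\begin{aligned}
\mathrm{RSS}(T)-\mathrm{RSS}(\mathcal S)&\ge\frac{Nd_T^2}{2M}-2c_1N\lambda\,|T\setminus\mathcal S|^{1/2}d_T\\
&\ge N\lambda^2\Big\{\frac{(A-c_1)^2}{4M}|\mathcal S\setminus T|-4Mc_1^2|T\setminus\mathcal S|\Big\}.
\end{aligned}
$$
The second line uses $d_T^2\ge(A-c_1)^2\lambda^2|\mathcal S\setminus T|$. Note that $\tfrac12\log p\le N\lambda^2\le\log p$. If $A_0>4Mc_1^2$ and $A>c_1+\sqrt{8MA_0}$, then $\mathcal S$ is the unique minimizer in Step 3. From now on we work on the event $\hat{\mathcal S}=\mathcal S$, where $b=b^\circ$.

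*Estimation of the geometry.* Given the other batches, the sample mean in Step 4 is within $O_P(n^{-1/2})$ of
$$
E(rx^\top)b^{\circ\top}=\Gamma+\beta\Sigma(b^\circ-\beta)^\top+E(ex^\top)b^{\circ\top}.
$$
The last term is $O_P(n^{-1/2})$ by Lemma 1. The middle term evaluates the least squares error at $K$ deterministic vectors of bounded norm, so it is $O_P(n^{-1/2})$ by Lemma 2.

Since $(\Lambda_k)_{11}=\sigma_k^2+\Gamma_{kk}$, we conclude that $\hat\vartheta-\vartheta=O_P(n^{-1/2})$. By Proposition 1 and (F3), every quantity computed in Step 4 has error $O_P(n^{-1/2})$.

*Allocation to levels.* Let $u_1$ and $u_2$ be the two summands of $a^*$. Uniformly in $j\in\mathcal S$, (S.2) and (F4) give
$$
T_j=\{1+o_P(1)\}\,\big\|(N/\Theta_{jj})^{1/2}V_u^{-1/2}\beta^u_{\cdot j}+U_j+\rho_j\big\|,
$$
where $U_j=V_u^{-1/2}C\mathcal I^{-1/2}Ga_j/\|a_j\|\sim N(0,I_{K_u})$. The remainders $\rho_j$ obey the bounds in (S.1) on each of $\mathcal S_1$ and $\mathcal S_2$, because $\sqrt N\|(\hat C-C)b^\circ\|=O_P(1)$.

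Gaussian concentration and a union bound give $\max_{j\in\mathcal S_i}\|U_j\|\le u_i+O_P(1)$. Therefore
$$
\max_{j\in\mathcal S_2}T_j\le\{1+o_P(1)\}u_2+O_P(1),\qquad \sum_{j\in\mathcal S_2}T_j^2=O_P(s_2). \tag{S.4}
$$
The next statements hold with probability tending to one. By (3.1), $\min_{j\in\mathcal S_1}T_j>t(s_2\vee1)$. Hence $\hat m\le s_2\vee1$, and no element of $\mathcal S_1$ enters $\hat{\mathcal S}_2$.

The second bound in (S.4) shows that at least half of $\mathcal S_2$ has $T_j\le\kappa_n$. Hence $\hat m\ge s_2/2$ and $t(\hat m)\ge(1+\varepsilon)u_2+\kappa_n-c$. By the first bound in (S.4), all of $\mathcal S_2$ enters $\hat{\mathcal S}_2$. This proves part 3.

*Estimation errors.* We have $Cr=\beta^ux+Ce$, and $\beta^u$ is supported on $\mathcal S_1$. Thus $Cb^{\mathcal S_1}-\beta^u$ is the least squares coefficient of $Ce$ on $x_{\mathcal S_1}$, and Lemma 2 applies with $V=V_u$.

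By (F4), $\|b^{\mathcal S_1}\|=O_P(1)$. Using $\beta=P\beta+H\beta^u$, on the selection event we get, in Frobenius norm,
$$
\begin{aligned}
\hat\beta^u-\beta^u&=Cb^{\mathcal S_1}-\beta^u+O_P(n^{-1/2}),\\
\hat\beta-\beta&=P(b^\circ-\beta)+H(\hat\beta^u-\beta^u)+O_P(n^{-1/2}).
\end{aligned}
$$
The term involving $H$ vanishes on $\mathcal S_2$.

For deterministic matrices $F_1,F_2$ of bounded operator norm, Gaussian concentration gives $\|F_1GF_2\|=\|F_1\|\|F_2\|+O_P(1)$. For the upper level, take $F_1=V_u^{1/2}$ and $F_2=\Sigma_{\mathcal S_1}^{-1/2}$. For $\gamma$, take $F_1=P\mathcal I^{-1/2}$ and $F_2=(a_j)_{j\in\mathcal S_2}$. Together with (S.1), these choices give the two expansions in the theorem.

The same display gives $\|\hat\beta-\beta\|=O_P(\sqrt{s/n})$. All weights and standard deviations have error $O_P(n^{-1/2})$, which completes parts 1 and 2. ∎

### S1.5 Proof of Theorem 2

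We use families of models with exactly the same geometry, so that $C$ stays fixed. Choose an orthogonal matrix $O$ such that every column of $C\Gamma_0^{1/2}O$ is nonzero. For a $K\times(s-K)$ matrix $\tau$ whose columns $\tau_j$ are uniformly $O(\lambda)$, define
$$
\beta(\tau)=\big((\Gamma_0-\tau\tau^\top)^{1/2}O,\ \tau,\ 0\big).
$$
This is well defined for large $n$, since $\|\tau\|^2=O(s\lambda^2)\to0$, and its Gram matrix is $\Gamma_0$. The first $K$ columns belong to $\mathcal S_1$ and eventually meet both signal bounds. Call the next $s-K$ coordinates *weak*.

Write $\eta=\beta(\tau)x$. On the weak coordinates,
$$
x_j=\tau_j^\top\Gamma_0^{-1}\eta+\tilde x_j, \tag{S.5}
$$
where $\tilde x$ is Gaussian and independent of $(y,\eta)$. Its covariance $\tilde\Sigma=I-\tau^\top\Gamma_0^{-1}\tau$ satisfies $\|\tilde\Sigma-I\|_{\rm op}\to0$.

*Part 1.* Take a unit vector $q\in\mathbb R^{K_u}$ and put $h=an^{-1/2}\mathcal I^{-1}C^\top V_u^{-1/2}q$. Then
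$$
nh^\top\mathcal Ih=a^2,\qquad \sqrt n\,\|V_u^{-1/2}Ch\|=a.
$$
Choose a unit vector $v\in\ker C$ with $v^\top h\ge0$. Let $s_2$ weak columns equal $A\lambda v$, and let the other $s_1-K$ equal $A\lambda v+h$. Every arrangement of these columns belongs to $\mathcal M(A,a)$.

Under the uniform prior on arrangements, the Bayes rule for recovering $\mathcal S_1$ maximizes the likelihood. By symmetry, it suffices to fix the true arrangement and show that some swap increases the likelihood, with probability tending to one.

Swapping $j\in\mathcal S_2$ with a weak $k\in\mathcal S_1$ changes $\eta$ by $h(x_j-x_k)$. Put $Y_j=\sum_i(h^\top\psi_i)x_{ij}$. Uniformly over these pairs, the log-likelihood ratio is
$$
Y_j-Y_k-a^2\{1+o_P(1)\}. \tag{S.6}
$$

To verify (S.6), expand to second order. By (S.5), the quadratic term has mean $-nh^\top\mathcal Ih\{1+o(1)\}$. After division by $n\|h\|^2$, it is an average of independent variables with bounded sixth moments. It therefore deviates from its mean by a fixed amount with probability $O(n^{-3})$, and there are at most $n^2$ pairs. The same argument, applied to the polynomial envelope in (F1), bounds the Taylor remainder uniformly by $O_P(n\|h\|^3)=o_P(a^2)$.

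Since $E(\psi\mid\eta)=0$, the first term of (S.5) contributes $O_P(\lambda a)$ to $Y_j$, uniformly in $j$. Given all $(y_i,\eta_i)$, the second term contributes a centered Gaussian vector with covariance $a^2\{1+o_P(1)\}\tilde\Sigma$.

Adding an independent $N(0,I-\tilde\Sigma)$ vector to a $N(0,\tilde\Sigma)$ vector produces independent standard normals. It changes the extremes over $\mathcal S_i$ by only $o_P(u_i)$. Hence
$$
\max_jY_j-\min_kY_k=aa^*\{1+o_P(1)\}.
$$
Since $a=(1-\delta)a^*$, the maximum of (S.6) is positive with probability tending to one.

*Part 2.* Fix $h_0$ with $Ch_0\ne0$, a large constant $c_2$ and a radius $\varrho$. For $j\in\mathcal S_2$, let $\tau_j=c_2\lambda v+d_j$ with $d_j\in\ker C$. For weak $j\in\mathcal S_1$, let $\tau_j=c_2\lambda h_0+d_j$ with $d_j\in\mathbb R^K$.

Draw the $d_j$ independently from fixed smooth densities of finite Fisher information, rescaled to the balls of radius $\varrho/\sqrt n$ in these spaces. Each prior has information matrix $J_0=O(n/\varrho^2)$. Since $\log p\to\infty$, all these models eventually belong to $\mathcal M(A,a)$.

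The derivative of the first $K$ columns of $\beta(\tau)$ with respect to $d_j$ is $O(\lambda)$. By (S.5), the Fisher information of one observation in a unit direction $d$ is therefore $d^\top\mathcal Id+o(1)$, uniformly.

We use the matrix form of the van Trees inequality (Gill and Levit, 1995). If the sample has information matrix $J$, then every estimator of a linear image $Fd_j$ has Bayes squared error at least $\operatorname{tr}\{F(EJ+J_0)^{-1}F^\top\}$. Apply it conditionally on the other columns.

For weak $j\in\mathcal S_1$, take $F=C$. For $j\in\mathcal S_2$, use coordinates in an orthonormal basis $U$ of $\ker C$, and note that $U(U^\top\mathcal IU)^{-1}U^\top=V_\gamma$. For large $\varrho$ and $n$, summing over the weak columns gives Bayes risks of at least
$$
(1-\delta/2)\,s_1\operatorname{tr}V_u/n\qquad\text{and}\qquad(1-\delta/2)\,s_2\operatorname{tr}V_\gamma/n .
$$

Projecting each estimated weak column onto the convex set of its possible values does not increase the loss. It also bounds the loss on these columns by $c\varrho^2s_i/n$. The two risk bounds then force each probability in part 2 to be at least a positive multiple of $\delta/\varrho^2$.

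*Part 3.* Take the model of part 2 with all $d_j=0$, and replace one column in $\mathcal S_2$ by $A\lambda v$. Move this column among the $p-s+1$ available positions. By convexity, any two resulting sample distributions have Kullback–Leibler divergence at most $cnA^2\lambda^2=cA^2\log p$. Fano's inequality bounds the error probability below by
$$
1-\frac{cA^2\log p+\log2}{\log(p/2)},
$$
which eventually exceeds $1/2$ when $A$ is small. ∎

## References

Arpino, G. and R. Venkataramanan (2023). Statistical-computational tradeoffs in mixed sparse linear regression. *arXiv:2303.02118*.

Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth.

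Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *The Annals of Statistics 46*, 1837–1875.

Cao, Y., H. Qi, and H. Wang (2026). Learning mixtures of linear regressions in polynomial time. *arXiv:2612.50967*.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Goutis, C. and C. P. Robert (1998). Model choice in generalised linear models: a Bayesian approach via Kullback–Leibler projections. *Biometrika 85*, 29–37.

Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. *Biometrika 75*, 800–802.

Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association 102*, 1025–1038.

Khalili, A., P. Liu, H. Nguyen, and N. Ho (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. *arXiv:2610.22851*.

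Kwon, J. and C. Caramanis (2020). EM converges for a mixture of many linear regressions. *AISTATS*; *arXiv:1905.12106*.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*, 1009–1052.

Ren, M., Q. Zhang, S. Zhang, T. Zhong, J. Huang, and S. Ma (2022). Hierarchical cancer heterogeneity analysis based on histopathological imaging features. *Biometrics 78*, 1579–1591.

Städler, N., P. Bühlmann, and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *TEST 19*, 209–256.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics 9*, 1135–1151.

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics 34*, 1265–1269.

Wang, N., X. Zhang, and Q. Mai (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. *arXiv:2307.11405*.

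Wang, R., S. Zhang, and S. Ma (in press). Effects-nested multi-level supervised heterogeneity analysis. *Statistica Sinica*. doi:10.5705/ss.202025.0147.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica 50*, 1–25.
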